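# The Price of Selective Confidence Intervals in Martingale Regression

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how short a confidence interval for a regression coefficient can be if it must cover conditionally on selection and the errors are only known to be martingale differences. Later volatility may then depend on earlier scores, and may undo a selection. For any rule that selects the variable with probability tending to one under independent Gaussian errors, we prove a local minimax bound on the length in terms of how long the selection stays reversible. We attain the bound for the orthogonal greedy algorithm with HDBIC, applied after projecting out factors and lagged responses. The model has $n\le p\le \exp(n^{1/10})$, $\ell_1$-bounded coefficients, independent sub-Gaussian idiosyncratic components, and observed or accurately proxied factors. The errors are conditionally sub-Gaussian, and their conditional variance is bounded away from zero and has a known upper bound $\bar\sigma^2$. A hybrid resampling interval that freezes the data up to a stopping time has asymptotic conditional coverage uniformly over this model, with no assumed lower bound on the signal or on the selection probability. Suppose the errors are in fact i.i.d. $N(0,\sigma^2)$, $n\beta_j^2/(\log n\log p)\to r>\sigma^2$, and some coefficient is far above the selection threshold. Then we find the exact optimal length, which reflects that only a fraction $\min\{1,(r-\sigma^2)/(\bar\sigma^2-\sigma^2)\}$ of the sample can count as evidence. If also $r<\bar\sigma^2$, any interval that reduces to the classical one has worst-case conditional coverage tending to zero.

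## 1. Introduction

Consider the regression model

$$
y_t=\gamma^Tf_t+\sum_{i=1}^p\beta_ix_{ti}+\varepsilon_t,\qquad x_{ti}=\lambda_i^Tf_t+e_{ti},\qquad t=1,\dots,n, \tag{1.1}
$$

where $p\ge n$, the vector $f_t$ holds a fixed number of common factors and lagged responses, and the $\varepsilon_t$ are martingale differences. A set $\hat J\subset\{1,\dots,p\}$ is selected from the data. We want an interval $\mathcal C_j$ with

$$
P(\beta_j\in\mathcal C_j\mid j\in\hat J)\ge 1-\alpha-o(1) \tag{1.2}
$$

uniformly over the model. Tsang and Dai (2020) posed this problem for martingale regression. They select by the orthogonal greedy algorithm (OGA) and the criterion HDBIC of Ing and Lai (2011), and calibrate by the hybrid resampling of Chuang and Lai (2000). They prove consistency of a factor-adjusted estimator and study coverage by simulation.

For Gaussian errors, exact conditional inference was developed by Fithian et al. (2014), Lee et al. (2016) and Tibshirani et al. (2016). Asymptotic versions for independent observations are given by Tian and Taylor (2018), Tibshirani et al. (2018) and Perry et al. (2026); see Neufeld et al. (2026) for a review. Leeb and Pötscher (2006) and Kivaranovic and Leeb (2021) describe difficulties that arise when selection is uncertain. For dependent data, Ing (2020) analyzes prediction by OGA, and Deshpande et al. (2019) give intervals for prespecified coefficients.

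Three effects stand in the way of (1.2). Tsang and Dai discuss the first two.

**Selection effect:** Conditioning on $j\in\hat J$ changes the law of an estimate of $\beta_j$. With independent errors, this effect disappears once the variable is selected with probability near one. It is therefore natural to expect that such variables need no correction.

**Spill-over effect:** Omitted variables that share a factor with $x_{tj}$ bias its estimated coefficient. Projecting out the factors deals with this effect.

**Feedback effect:** The martingale assumption allows the variance of $\varepsilon_t$ to depend on the past, including the running score $\sum_{s<t}e_{sj}\varepsilon_s$. The selection threshold is proportional to the residual standard deviation. Suppose that volatility rises late in the sample unless the early score was extreme. Then $j$ is selected only when the early score was extreme. Yet the samples in which it is selected are homoskedastic, and $j$ clears the threshold in them by many standard errors. The selection effect is produced by a rise in volatility that did not take place.

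This paper finds the exact cost of the feedback effect. Theorem 1 characterizes, in finite samples and for any selection rule, the conditionally valid tests in a family of equivalent laws closed under pasting. Theorem 2 shows that if selection is nearly certain under independent Gaussian errors but can still be undone at time $un$, then the local minimax length of a valid interval is at least $\ell_\alpha(u)$ standard errors. The function $\ell_\alpha$ is explicit and of order $(1-u)^{-1/2}$.

The remaining results concern factor-adjusted OGA with HDBIC, under Assumptions A and B below. Theorem 3 gives an interval that satisfies (1.2) uniformly, with length $O(\sqrt{\log n\log p/n})$ at every signal strength. Theorems 4 and 5 concern i.i.d. $N(0,\sigma^2)$ errors with $n\beta_j^2/(\log n\log p)\to r>\sigma^2$ and with some coefficient far above the threshold. They show that the optimal length is exactly $\ell_\alpha(u^*)$ standard errors, where

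$$
u^*=\Big(\frac{\bar\sigma^2-r}{\bar\sigma^2-\sigma^2}\Big)_+ \tag{1.3}
$$

and $\bar\sigma^2>\sigma^2$ is the largest conditional variance that the model allows. At time $u^*n$ the selection becomes irreversible.

The closest earlier result that we know is Lemma 2.1 of Chen and Andrews (2023). In a batched experiment whose target may be an arbitrary function of the earlier batches, they show that conditional coverage forces coverage given those batches. Here the selection rule is known, it uses the whole sample, and we condition on one event only. The extra conditioning is forced by the unknown error law, up to a time that depends on the signal and has to be found from the data.

We use several known devices. Calibration given interim data follows Müller and Schäfer (2001). The shortest acceptance regions follow Pratt (1961) and Yu and Hoff (2018). Stopping at a fixed amount of observed information is due to Lai and Siegmund (1983). The score is the usual product of residuals (Chernozhukov et al., 2018), and intersecting with a conservative interval is as in Andrews et al. (2024).

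Section 2 gives the assumptions and the results for arbitrary rules. Section 3 constructs the interval. Section 4 proves its optimality and compares it with other methods. Section 5 contains concluding remarks, and the proofs are in the Appendix.

## 2. Selection under martingale errors

Let $\mathcal F_t$ be generated by $(f_s,\mathbf x_s,y_s)$, $s\le t$, with nonrandom initial values. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$, $f_t$ and $\mathbf x_t$. We observe $(\hat f_t,\mathbf x_t,y_t)$, where $\hat f_t$ is a $\mathcal G_t$-measurable proxy for $f_t\in\mathbb R^q$. The dimension $q\ge0$ is fixed. Fix $0<\alpha<1/2$ and write

$$
S=\{j\in\hat J\},\qquad \kappa=\sqrt{\log n\log p},\qquad \nu=\kappa/\sqrt n .
$$

**Assumption A** (Model). There are constants $0<\underline\sigma<\bar\sigma$ and $M\ge\max(1,3\bar\sigma^2)$ such that:

- A1. The variables $e_{t1},\dots,e_{tp}$ are independent of each other and of $(\mathcal F_{t-1},f_t)$. They have mean 0 and variance 1, and $E\exp(e_{ti}^2/M)\le2$. Also $\|\lambda_i\|\le M$.
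- A2. $n\le p\le\exp(n^{1/10})$.
- A3. $\sum_i|\beta_i|+\|\gamma\|\le M$.
- A4. $E(\varepsilon_t\mid\mathcal G_t)=0$ and $E\{\exp(\varepsilon_t^2/M)\mid\mathcal G_t\}\le2$. The variance $\sigma_t^2=E(\varepsilon_t^2\mid\mathcal G_t)$ lies in $[\underline\sigma^2,\bar\sigma^2]$.

For each $n$ fix a design, that is, the loadings, the laws of the $e_{ti}$, and the conditional laws of $f_t$ given $\mathcal F_{t-1}$. Fix also a set of coefficients $(\beta,\gamma)$ satisfying A3. The model $\mathcal P_n$ consists of all laws with this design, with coefficients in this set, and with errors satisfying A4. Our procedure does not use the design, and our lower bounds hold even if the design is known.

An event holds *with overwhelming probability* (w.o.p.) if, for each fixed $A$, its complement has probability at most $e^{-A\kappa^2}$ for all large $n$, uniformly over $\mathcal P_n$ and $j$. We call such a complement *negligible*. Put $n_0=\lceil n^{3/4}\rceil$.

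**Assumption B** (Factors). The following hold w.o.p.

- B1. For $k=n_0$ and $k=n$, the eigenvalues of $k^{-1}\sum_{t\le k}f_tf_t^T$ lie in $[1/M,M]$.
- B2. $\sum_t\|\hat f_t-f_t\|^2\le\epsilon_n^2$, for some constants $\epsilon_n\to0$.

Assumption B is empty if $q=0$. Condition B2 is trivial for observed factors and lagged responses, and B1 is a stability condition on them.

**Example 1:** Suppose there is one latent stationary Gaussian autoregressive factor, scaled so that the loadings average to one. The cross-sectional average $\hat f_t=p^{-1}\sum_ix_{ti}$ of Pesaran (2006) satisfies $\sum_t(\hat f_t-f_t)^2\le Cn/p$ with probability at least $1-e^{-n}$. So Assumption B holds when $p/n\to\infty$.

### 2.1 Valid tests

Let $\mathcal P$ be a family of mutually equivalent laws on $\mathcal F_n$. Call it *closed under pasting* if, for all $P,P'\in\mathcal P$, all $k$ and all $A\in\mathcal F_k$, it contains the law that follows $P$ up to time $k$ and then continues as $P$ on $A$ and as $P'$ off $A$. An example is the set of laws in $\mathcal P_n$ with given coefficients whose errors have positive conditional densities. Define the lower probability of selection

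$$
\pi_t=\operatorname*{ess\,inf}_{P\in\mathcal P}P(S\mid\mathcal F_t).
$$

A test $\phi\in[0,1]$ is *valid* if $E_P(\phi1_S)\le\alpha P(S)$ for all $P\in\mathcal P$.

**Theorem 1.** *Let $\mathcal P$ be closed under pasting and let $S\in\mathcal F_n$ be any event.*

*(i) A test $\phi$ is valid if and only if there is a nonnegative adapted process $\mathcal W_t$ with $\mathcal W_0\le\alpha\pi_0$ and $\mathcal W_n=\phi1_S$, such that $\mathcal W_t-\alpha\pi_t$ is a supermartingale under every $P\in\mathcal P$.*

*(ii) Let $\tau\le n$ be a stopping time. Every valid test satisfies*

$$
E_P\big[\{E_P(1_S(\phi-\alpha)\mid\mathcal F_\tau)\}_+\big]\le\alpha E_P\pi_\tau\qquad\text{for all }P\in\mathcal P.
$$

*Conversely, $\phi$ is valid if $E_P(\phi\mid\mathcal F_\tau)\le\alpha\pi_\tau$ for all $P\in\mathcal P$.*

Part (i) applies the dynamic programming principle for families closed under pasting (Föllmer and Schied, 2016, Chapter 6). It says that a valid test is a betting scheme, resembling the $\alpha$-investing of Foster and Stine (2008), whose only income is the growth of $\alpha\pi_t$. By (ii), while $\pi_t$ is close to zero, a valid test must nearly keep its level given the entire past.

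### 2.2 A lower bound on the length

Let $c_\alpha(a,v)$ be the $(1-\alpha)$-quantile of $|a+\sqrt v\,\zeta|$, where $\zeta\sim N(0,1)$. For $0\le u<1$ let $\Delta\sim N(0,u(1-u))$, and define

$$
L_\alpha(u)=\text{length of }\{w:|w|\le c_\alpha(uw+\Delta,1-u)\},\qquad \ell_\alpha(u)=EL_\alpha(u). \tag{2.1}
$$

Lemma 2 in the Appendix shows that $\ell_\alpha$ is continuous, that $\ell_\alpha(0)=2z_{1-\alpha/2}$, and that

$$
2z_{1-\alpha}\le\sqrt{1-u}\;\ell_\alpha(u)\le2z_{1-\alpha/2}. \tag{2.2}
$$

Let $Q_n\in\mathcal P_n$ have errors that are $N(0,\sigma^2)$ given $\mathcal G_t$. Obtain $Q_{n,h}$ from $Q_n$ by adding $h\sigma/\sqrt n$ to $\beta_j$ and subtracting $h\sigma\lambda_j/\sqrt n$ from $\gamma$. We assume throughout that $Q_{n,h}\in\mathcal P_n$ for bounded $h$ and large $n$. The local minimax length of a sequence of confidence sets $\mathcal C$, with Lebesgue measure $|\mathcal C|$, is

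$$
\mathcal R(\mathcal C)=\lim_{b\to\infty}\lim_{H\to\infty}\liminf_{n\to\infty}\sup_{|h|\le H}E_{Q_{n,h}}\min\big(\sqrt n\,|\mathcal C|/\sigma,\;b\big).
$$

Say that selection is *reversible at* $u\in(0,1)$ if for every $h$ there are laws $P_{n,h}\in\mathcal P_n$ with $P_{n,h}(S)\to0$ that have the same coefficients as $Q_{n,h}$ and agree with it on $\mathcal F_{\lfloor un\rfloor}$. By convention, selection is always reversible at $0$. We also need the oracle estimate and the realized variance,

$$
T=\beta_j+\frac1n\sum_{t=1}^ne_{tj}\varepsilon_t,\qquad s^2=\frac1n\sum_{t=1}^n\varepsilon_t^2 .
$$

**Theorem 2.** *Under Assumption A, consider any selection rule such that $Q_n(S)\to1$ and selection is reversible at $u\in[0,1)$.*

*(i) If possibly randomized confidence sets $\mathcal C$ satisfy*

$$
\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\{P(\beta_j\notin\mathcal C,\,S)-\alpha P(S)\}\le0, \tag{2.3}
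$$

*then $\mathcal R(\mathcal C)\ge\ell_\alpha(u)$.*

*(ii) Suppose $u>0$, and suppose that $Q_n\{\mathcal C\subset[T-b/\sqrt n,\,T+b/\sqrt n]\}\to1$ for some constant $b$. Then $\inf_{P\in\mathcal P_n}P(\beta_j\in\mathcal C\mid S)\to0$.*

Condition (2.3) is weaker than (1.2), since it ignores laws under which selection is rare. The upper bound in (2.2) is the length obtained by discarding the first $un$ observations. The optimum uses those observations to choose the acceptance region, whose level is nevertheless $\alpha$ given them.

## 3. Hybrid resampling for confidence intervals

### 3.1 Orthogonal greedy algorithm

Let $\Pi$ be the projection onto the orthogonal complement of the columns of $\hat{\mathbf F}=(\hat f_1,\dots,\hat f_n)^T$. Put $\tilde{\mathbf X}=\Pi\mathbf X$ and $\tilde{\mathbf Y}=\Pi\mathbf Y$. Starting from $\hat J_0=\emptyset$, let $\mathbf U^{(k)}$ be the residual of $\tilde{\mathbf Y}$ on the columns indexed by $\hat J_k$. Form $\hat J_{k+1}$ by adding an index $i$ that maximizes $|\tilde{\mathbf X}_i^T\mathbf U^{(k)}|/\|\tilde{\mathbf X}_i\|$. With $K_n=2\lfloor\sqrt{n/\log p}\rfloor$, set

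$$
m=\operatorname*{arg\,min}_{1\le k\le K_n}\{n\log\|\mathbf U^{(k)}\|^2+k\kappa^2\},\qquad\hat J=\hat J_m .
$$

This is the rule in Section 4 of Tsang and Dai (2020), applied to factor-adjusted data. For $q=0$ it is exactly their rule. Sections 3 and 4 use it only through the following lemma.

**Lemma 1.** *Under Assumptions A and B, fix $\eta\in(0,1)$.*

*(i) W.o.p., $T^2\ge(1+\eta)\nu^2s^2$ implies $j\in\hat J$.*

*(ii) With probability tending to one, uniformly over the laws with $\max_i|\beta_i|\ge2\bar\sigma\nu$, the inequality $T^2\le(1-\eta)\nu^2s^2$ implies $j\notin\hat J$.*

The error probability in (i) will turn out to be much smaller than $P(S)$, even for a null variable. The condition in (ii) is needed only because the rule always keeps its first choice.

### 3.2 Test statistic

Use the first $n_0$ observations to regress $x_{ti}$ and $y_t$ on $\hat f_t$, and call the coefficients $\hat\lambda_i$ and $\hat\mu$. Define

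$$
\hat e_{ti}=x_{ti}-\hat\lambda_i^T\hat f_t,\qquad \check b_i=\frac1{n_0}\sum_{t\le n_0}\hat e_{ti}y_t,\qquad \hat b_i=\check b_i\,1\{|\check b_i|>n^{-1/4}\}.
$$

Put $\hat y_t=y_t-\hat\mu^T\hat f_t-\sum_{i\ne j}\hat b_i\hat e_{ti}$. For the hypothesis $\beta_j=\theta$, let

$$
g_t(\theta)=\hat e_{tj}(\hat y_t-\theta\hat e_{tj}),\qquad G_k(\theta)=\sum_{n_0<t\le k}g_t(\theta),\qquad R_k(\theta)=\sum_{n_0<t\le k}(\hat y_t-\theta\hat e_{tj})^2 .
$$

Fix $\eta\in(0,1/4)$. Let $\tau(\theta)$ be the first integer $k\in[\eta n,(1-\eta)n]$ such that

$$
\Big(\theta+\frac{G_k(\theta)}n\Big)^2\ge(1+\eta)\,\nu^2\,\frac{R_k(\theta)+(n-k)\bar\sigma^2}{n}, \tag{3.1}
$$

and let $\tau(\theta)=\infty$ if there is none. The left side forecasts $T^2$ under the hypothesis. The fraction on the right is the largest value that $s^2$ can still reach, to first order. So (3.1) says that $j$ will be selected whatever the volatility does next.

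### 3.3 Confidence intervals

---

**Algorithm 1.** Hybrid resampling with a frozen past

**INPUT:** The data, $j\in\hat J$, $\alpha$, $\eta$, $\bar\sigma$, a constant $B_0$, and an independent $\zeta\sim N(0,1)$.

**Step 1:** Solve $G_n(\hat\theta)=0$ and put $I_0=[\hat\theta-B_0\nu,\,\hat\theta+B_0\nu]$.

**Step 2:** For each $\theta\in I_0$, compute $\tau=\tau(\theta)$. If $\tau=\infty$, retain $\theta$. Otherwise:

- 2.1. Put $V=(n-\tau)R_\tau(\theta)/\tau$. Let $N$ be the first $k>\tau$ with $\sum_{\tau<t\le k}g_t(\theta)^2\ge V$, and let $N=n$ if there is none.
- 2.2. Put $W=G_N(\theta)+\zeta\,\{V-\sum_{\tau<t\le N}g_t(\theta)^2\}_+^{1/2}$.
- 2.3. Retain $\theta$ if $|W|\le c_\alpha(G_\tau(\theta),V)$.

**OUTPUT:** The convex hull $\mathcal C_j^\eta$ of the retained values.

---

The critical value in Step 2.3 is the resampling quantile of $|W|$ when the scores up to $\tau$ are held fixed and the later ones are replaced by Gaussian variables. Steps 2.1 and 2.2 make the variance after $\tau$ equal to $V$, whatever the volatility does.

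**Theorem 3.** *Under Assumptions A and B, let $B_0$ be a sufficiently large constant, depending only on $M$, $\underline\sigma$ and $\bar\sigma$. Then for every $\eta\in(0,1/4)$,*

$$
\liminf_{n\to\infty}\;\min_{j\le p}\;\inf_{P\in\mathcal P_n}P(\beta_j\in\mathcal C_j^\eta\mid j\in\hat J)\ge1-\alpha ,
$$

*and $|\mathcal C_j^\eta|\le2B_0\nu$ always.*

Summing over $j$ shows that the expected number of selected coefficients that are covered is at least $(1-\alpha-o(1))E|\hat J|$. This is the coverage rate that Tsang and Dai estimate by simulation.

**Theorem 4.** *Under Assumptions A and B, take a sequence of laws in $\mathcal P_n$ for which $\sigma_t$ is $\mathcal F_{t-1}$-measurable and $\max_k|\sum_{t\le k}(\sigma_t^2-\sigma^2)|=o_P(n)$, with $\sigma<\bar\sigma$. Suppose $\beta_j^2/\nu^2\to r\in(\sigma^2,\infty]$. Then $P(S)\to1$, and for all sufficiently small $\eta$,*

$$
\frac{\sqrt n\,|\mathcal C_j^\eta|}{\sigma}\Rightarrow L_\alpha(u_\eta),\qquad u_\eta=\max\Big\{\eta,\;\frac{\bar\sigma^2-r/(1+\eta)}{\bar\sigma^2-\sigma^2}\Big\}.
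$$

## 4. Optimality and comparison with existing methods

**Theorem 5.** *Under Assumptions A and B, let $\hat J$ be the rule of Section 3.1. Let $Q_n$ be as in Section 2.2, with $\sigma<\bar\sigma$, $\beta_j^2/\nu^2\to r\in(\sigma^2,\infty]$ and $\max_i|\beta_i|/\nu\to\infty$. Define $u^*$ by (1.3). Then*

$$
\inf_{\mathcal C}\mathcal R(\mathcal C)=\lim_{\eta\downarrow0}\mathcal R(\mathcal C_j^\eta)=\ell_\alpha(u^*),
$$

*where the infimum is over all sequences that satisfy (2.3). The value is the same if the infimum is restricted to sequences that satisfy (1.2) uniformly over $\mathcal P_n$. If $r<\bar\sigma^2$, the conclusion of Theorem 2(ii) holds for every $\mathcal C$ that satisfies its inclusion condition.*

So the classical length $2z_{1-\alpha/2}$ is attainable when $r\ge\bar\sigma^2$. For $\sigma^2<r<\bar\sigma^2$, the effective sample size is

$$
n(1-u^*)=n\,\frac{r-\sigma^2}{\bar\sigma^2-\sigma^2},
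$$

although $j$ is selected with probability tending to one. For instance, let the signal be $\sqrt2$ times the threshold $\sigma\nu$, and let $\bar\sigma=2\sigma$. Then $u^*=2/3$. By (2.2), the best 95% interval is between 5.69 and 6.79 standard errors long, in place of 3.92. For fixed finite $r$, the optimal length tends to infinity with $\bar\sigma$, so some restriction on the volatility is necessary.

**Intervals that reduce to the classical one.** Polyhedral intervals and the hybrid resampling intervals of Tsang and Dai are meant to approach the classical interval when a variable clears the threshold by a wide margin. Theorem 5 shows that any two-sided procedure with this property has worst-case conditional coverage tending to zero when $\sigma^2<r<\bar\sigma^2$. The laws responsible have conditionally Gaussian errors and at most one change of variance. The ratio $\bar\sigma/\sigma$ may be as close to one as we please. We do not verify the property for particular algorithms.

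**Example 2:** A smooth volatility recursion also produces the effect. Let $q=0$ and $\varepsilon_t=\sigma_t\xi_t$, with $\xi_t$ i.i.d. $N(0,1)$. Let $\sigma_t^2$ be $1+an^{-1/2}\sum_{s<t}e_{sj}\xi_s$, truncated to $[1/2,2]$. Take $\beta_j^2=(1-aR)\nu^2$, and let another coefficient be a nonzero constant. Let $n\to\infty$ and then $a\downarrow0$. The truncation becomes inactive, and

$$
\big(\sqrt n(T-\beta_j),\,(s^2-1)/a\big)\Rightarrow\Big(\mathbb B(1),\int_0^1\mathbb B\Big)
$$

for a Brownian motion $\mathbb B$. By Lemma 1, the conditional coverage of $T\pm z_{1-\alpha/2}/\sqrt n$ tends to $P(|\mathbb B(1)|\le z_{1-\alpha/2}\mid\int_0^1\mathbb B<-R)$. The two Gaussian variables have correlation $\sqrt3/2$, so this tends to zero as $R\to\infty$.

## 5. Concluding Remarks

Tsang and Dai set aside the adjustment of Benjamini and Yekutieli (2005) because it widens intervals even for signals that are nearly always selected. Under martingale errors, the chance of selection under the true law does not settle whether widening is needed. One must also ask how late another admissible law could have prevented the selection. For the rule studied here, a constant widening factor suffices when $r>\sigma^2$, and no widening is needed when $r\ge\bar\sigma^2$.

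The results have the following limits.

- For $r\le\sigma^2$ we prove validity and length $O(\nu)$, but we do not determine the optimal length.
- Assumption A1 is stronger than the factor assumptions of Tsang and Dai, and A4 excludes GARCH errors with unbounded conditional variance.
- The explicit value of $u^*$ is for factor-adjusted OGA. The intervals are for the $\beta_j$, not for the coefficients of lagged responses.
- The unfavorable laws change with $n$ and have feedback over a positive fraction of the sample. They rule out uniform validity, but not validity under one fixed stationary process.
- Theorems 2–5 are asymptotic, and we report no simulations.

## 6. Appendix

Write $d_t=e_{tj}\varepsilon_t$ and

$$
\rho=\sqrt{\log p/n},\qquad D=(\log n)^{3/2}\log p,\qquad\delta=\sqrt{D/n}.
$$

Then $\rho=o(\nu)$, $\nu=o(\delta)$ and $\kappa^2=o(D)$, and $D\le n^{1/8}$ for large $n$. Events of probability $O(e^{-D})$ are negligible. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $j$ or $P$.

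We use two standard inequalities for martingale differences $X_t$.

- (I1) If $E\{\exp(|X_t|/L)\mid\text{past}\}\le2$, then $P(\max_{k\le n}|\sum_{t\le k}X_t|>CL\sqrt{nx})\le2e^{-x}$ for $1\le x\le n$.
- (I2) If $E\{\exp(X_t^2/L^2)\mid\text{past}\}\le2$ and the $a_t$ are predictable, then $P(\max_k|\sum_{t\le k}a_tX_t|>CL\sqrt{vx},\ \sum_ta_t^2\le v)\le2e^{-x}$.

In (I2) the past includes $f_t$, which is allowed by A1 and A4.

**Proof of Theorem 1.** If $\mathcal W$ exists, then $E_P\{1_S(\phi-\alpha)\}\le\mathcal W_0-\alpha\pi_0\le0$, since $\pi_n=1_S$.

Conversely, let $\phi$ be valid. Put $X=1_S(\phi-\alpha)$ and $U_t=\operatorname{ess\,sup}_PE_P(X\mid\mathcal F_t)$. By pasting, the family in this supremum is directed upward. Hence $U_{t+1}$ is an increasing limit of $E_{P_i}(X\mid\mathcal F_{t+1})$ for some $P_i\in\mathcal P$. Pasting any $P$ with $P_i$ at time $t+1$ and letting $i\to\infty$ gives $E_P(U_{t+1}\mid\mathcal F_t)\le U_t$. Validity gives $U_0\le0$, and $X\ge-\alpha1_S$ gives $U_t\ge-\alpha\pi_t$. So $\mathcal W_t=U_t+\alpha\pi_t$ has the properties in (i).

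For (ii), we have $\{E_P(X\mid\mathcal F_\tau)\}_+\le(U_\tau)_+\le\mathcal W_\tau$, and $E_P\mathcal W_\tau\le\alpha E_P\pi_\tau$ by optional stopping. The converse follows from $E_P\pi_\tau\le P(S)$. ∎

**Lemma 2.** *Write $c(a)=c_\alpha(a,1-u)$. The set in (2.1) is an interval. On each half-line, $|w|-c(uw+\Delta)$ increases with $|w|$ at rate at least $1-u$. The function $\ell_\alpha$ is continuous and satisfies (2.2), and $\ell_\alpha(0)=2z_{1-\alpha/2}$. Moreover, let $Z_1\sim N(0,u)$ and $Z_2\sim N(0,1-u)$ be independent, let $Z=Z_1+Z_2$, and let $\varphi$ be the standard normal density. Then*

$$
\ell_\alpha(u)=E\big[1\{|Z|\le c(Z_1)\}/\varphi(Z)\big]. \tag{6.1}
$$

*Proof.* The function $c$ is positive and 1-Lipschitz, which gives the first two claims. Also

$$
|a|+z_{1-\alpha}\sqrt{1-u}\le c(a)\le|a|+z_{1-\alpha/2}\sqrt{1-u}.
$$

The endpoints are therefore at most $(|\Delta|+z_{1-\alpha/2})/(1-u)$ in absolute value, and continuity follows by dominated convergence. The value at $u=0$ is immediate. The right endpoint satisfies $(1-u)w\ge\Delta+z_{1-\alpha}\sqrt{1-u}$. Taking expectations and using symmetry gives the lower bound in (2.2).

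We have $Z_1=uZ+\Delta$, with $\Delta\sim N(0,u(1-u))$ independent of $Z$. Integrating over $Z$ gives (6.1). Given $Z_1$, the event $\{|Z|\le c(Z_1)\}$ minimizes $E[1_A/\varphi(Z)\mid Z_1]$ among events $A$ of conditional probability $1-\alpha$. The event $A=\{|Z_2|\le z_{1-\alpha/2}\sqrt{1-u}\}$ has $E[1_A/\varphi(Z)]=2z_{1-\alpha/2}/\sqrt{1-u}$, because $Z_2=(1-u)Z-\Delta$. This gives the upper bound. ∎

**Proof of Theorem 2.** Let $k=\lfloor un\rfloor$, and write $E_h$ for expectation under $Q_{n,h}$. Under $Q_{n,h}$ put

$$
Z_1=\frac1{\sigma\sqrt n}\sum_{t\le k}d_t,\qquad Z=\frac1{\sigma\sqrt n}\sum_{t\le n}d_t,\qquad I_n=\frac1n\sum_{t\le n}e_{tj}^2 .
$$

Changing $h$ to $h+v$ adds $v\sigma e_{tj}/\sqrt n$ to the conditional mean of $y_t$ and leaves the other transition laws unchanged. Hence

$$
dQ_{n,h+v}/dQ_{n,h}=\exp(vZ-v^2I_n/2).
$$

Here $I_n\to1$ in probability, $Z-Z_1$ is independent of $\mathcal F_k$, and $(Z_1,Z)$ converges to the pair in Lemma 2. The laws are therefore mutually contiguous, and $Q_{n,h}(S)\to1$ for every $h$.

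*Step 1: the level given the past.* Let $\mathcal C^*=\sqrt n(\mathcal C-\beta_j)/\sigma$, where $\beta_j$ is the coefficient under $Q_n$. Fix $h$ and let $\phi=1\{h\notin\mathcal C^*\}$. For $A\in\mathcal F_k$, let $P^A$ follow $Q_{n,h}$ up to time $k$, and then continue as $Q_{n,h}$ on $A$ and as $P_{n,h}$ off $A$. Condition A4 restricts only the one-step conditional laws, so $P^A\in\mathcal P_n$. Moreover,

$$
E_{P^A}\{1_S(\phi-\alpha)\}\ge E_h\{1_A1_S(\phi-\alpha)\}-\alpha P_{n,h}(S).
$$

Take $A=\{E_h(1_S(\phi-\alpha)\mid\mathcal F_k)>0\}$. By (2.3) and $Q_{n,h}(S)\to1$,

$$
E_h\big[\{E_h(\phi\mid\mathcal F_k)-\alpha\}_+\big]\to0. \tag{6.2}
$$

For $u=0$, (6.2) follows directly from (2.3).

*Step 2: false coverage.* The function $\psi_b(z)=\int_{-b}^be^{vz-v^2/2}dv$ is even and increasing in $|z|$, and it increases to $1/\varphi(z)$ as $b\to\infty$. With $\chi=(1-\phi)1\{I_n\le1+n^{-1/4}\}$,

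$$
\int_{-b}^bQ_{n,h+v}(h\in\mathcal C^*)\,dv\ge(1-o(1))\,E_h\{\chi\psi_b(Z)\}.
$$

Let $A^*=\{|Z|\le c(Z_1)\}$. Checking separately on $A^*$ and off $A^*$ gives

$$
\chi\psi_b(Z)\ge1_{A^*}\psi_b(Z)+\psi_b(c(Z_1))(\chi-1_{A^*}).
$$

Multiply by $1\{|Z_1|\le R\}$ and take expectations. Since $Q_{n,h}(A^*\mid\mathcal F_k)\to1-\alpha$ uniformly, (6.2) shows that the last term contributes at least $-o(1)$. Letting $n\to\infty$ and then $R\to\infty$ gives

$$
\liminf_n\int_{-b}^bQ_{n,h+v}(h\in\mathcal C^*)\,dv\ge\ell^{(b)}:=E\{1_{A^*}\psi_b(Z)\},
$$

where the last expectation is under the limit law. By (6.1), $\ell^{(b)}\uparrow\ell_\alpha(u)$.

*Step 3: length.* We have $\min(|\mathcal C^*|,2b)\ge|\mathcal C^*\cap[h'-b,h'+b]|$ for every $h'$. By Fubini's theorem,

$$
2(H+b)\sup_{|h'|\le H+b}E_{h'}\min(|\mathcal C^*|,2b)\ge\int_{-H}^H\int_{-b}^bQ_{n,h+v}(h\in\mathcal C^*)\,dv\,dh .
$$

By Fatou's lemma, the lower limit of the right side is at least $2H\ell^{(b)}$. Letting $H\to\infty$ and then $b\to\infty$ proves (i).

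For (ii), take $h=0$ and $A=\{Z_1>R\}$. Then $P^A(S)=Q_n(A)+o(1)$, and $Q_n(A)$ has a positive limit. Also

$$
P^A(\beta_j\in\mathcal C,\,S)\le Q_n(A,\,|Z|\le b/\sigma)+o(1).
$$

So the upper limit of the conditional coverage is at most $P(|Z|\le b/\sigma\mid Z_1>R)$ under the limit law. This tends to zero as $R\to\infty$. ∎

For the next lemma put $\tilde{\boldsymbol\varepsilon}=\Pi(\mathbf F\gamma+\boldsymbol\varepsilon)$, so that $\tilde{\mathbf Y}=\tilde{\mathbf X}\beta+\tilde{\boldsymbol\varepsilon}$. Let $\Gamma=\tilde{\mathbf X}^T\tilde{\mathbf X}/n$ and $\omega=\tilde{\mathbf X}^T\tilde{\boldsymbol\varepsilon}/n$. Let $P_J$ be the projection onto the columns of $\tilde{\mathbf X}$ indexed by $J$, and let $\mathbf U_J=(I-P_J)\tilde{\mathbf Y}$.

**Lemma 3.** *Let $x=\log p$ or $x=D$, and put $\delta_x=\sqrt{x/n}$. The following hold outside a negligible event and an event of probability $Ce^{-x}$. For all $k\le K_n$ and all unit vectors $\mathbf v,\mathbf v'$ with at most $k$ nonzero entries,*

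$$
|\mathbf v^T(\Gamma-I)\mathbf v'|+|\mathbf v^T\omega|\le C\sqrt{(k\log p+x)/n}. \tag{6.3}
$$

*Also $\omega_j=T-\beta_j+O(n^{-1/2})$ and $\underline\sigma^2-C\delta_x\le s^2\le\bar\sigma^2+C\delta_x$. For all $|J|\le K_n$ and $i\notin J$, we have $\|(I-P_J)\tilde{\mathbf X}_i\|^2/n=1+O(\delta_x)$ and*

$$
\frac{\tilde{\mathbf X}_i^T\mathbf U_J}n=\sum_{l\notin J}\Gamma_{il}\beta_l+\omega_i+O(\rho)=\beta_i+O(\delta_x), \tag{6.4}
$$

$$
\frac{\|\mathbf U_J\|^2}n=s^2+\|\beta_{J^c}\|^2+O(\delta_x). \tag{6.5}
$$

*Proof.* Let $\mathbf E=(e_{ti})$ and $b_k=\sqrt{k\log p+x}$. Apply (I1) and (I2) on a $1/4$-net of the unit sphere of each support, and take a union bound over the supports and over $k$. This gives

$$
|\mathbf v^T(\mathbf E^T\mathbf E-nI)\mathbf v'|+|\mathbf v^T\mathbf E^T\boldsymbol\varepsilon|+\|\mathbf F^T\mathbf E\mathbf v\|\le C\sqrt n\,b_k .
$$

In the same way, $\|\mathbf F^T\boldsymbol\varepsilon\|$ and $\max_k|\sum_{t\le k}(\varepsilon_t^2-\sigma_t^2)|$ are at most $C\sqrt{nx}$. The second bound gives the claim about $s^2$.

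By Assumption B, $\|\Pi\mathbf F\|\le\epsilon_n$, and for every vector $\mathbf a$,

$$
\|(I-\Pi)\mathbf a\|\le Cn^{-1/2}(\|\mathbf F^T\mathbf a\|+\epsilon_n\|\mathbf a\|).
$$

Since $\|\sum_iv_i\lambda_i\|\le M\sqrt k$, it follows that $\|\tilde{\mathbf X}\mathbf v-\mathbf E\mathbf v\|\le Cb_k$ and $\|\tilde{\boldsymbol\varepsilon}-\boldsymbol\varepsilon\|\le C\sqrt x$. This proves (6.3), and also $\|\tilde{\boldsymbol\varepsilon}\|^2/n=s^2+O(\delta_x)$. The claim about $\omega_j$ follows from

$$
n\omega_j=\mathbf E_j^T\boldsymbol\varepsilon-\mathbf E_j^T(I-\Pi)\boldsymbol\varepsilon+O(\epsilon_n\sqrt n)=\mathbf E_j^T\boldsymbol\varepsilon+O(x+\sqrt n).
$$

For $k\le K_n$, the right side of (6.3) is $O(\sqrt\rho)$. So $\Gamma_{JJ}$ has eigenvalues in $[1/2,2]$, and $\|P_J\tilde{\mathbf X}_i\|^2$ for $i\notin J$ and $\|P_J\tilde{\boldsymbol\varepsilon}\|^2$ are $O(n\rho)$. Now write

$$
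\mathbf U_J=(I-P_J)\Big(\sum_{l\notin J}\beta_l\tilde{\mathbf X}_l+\tilde{\boldsymbol\varepsilon}\Big).
$$

By A3, dropping $P_J$ changes the left sides of (6.4) and (6.5) by $O(\rho)$. The remaining claims follow from A3 and the case $k=1$ of (6.3). ∎

**Proof of Lemma 1.** Write $\mathrm{RSS}_k=\|\mathbf U^{(k)}\|^2/n$, so that $m$ minimizes $\log\mathrm{RSS}_k+k\nu^2$.

(i) Use Lemma 3 with $x=D$. By (6.4), there is a constant $C_1$ with the following property. As long as an unselected variable has $|\beta_i|>C_1\delta$, OGA picks a variable with $|\beta_i|>C_1\delta/2$. By A3, after $k_0=O(1/\delta)=o(K_n)$ steps all remaining coefficients are at most $C_1\delta$ in absolute value. So (6.5) gives $\mathrm{RSS}_{k_0}=s^2+O(\delta)$.

Compare the criterion at $m$ and at $k_0$. Since $k_0\nu^2=O(\delta)$ and $\mathrm{RSS}_m\ge s^2-C\delta$, we obtain

$$
m\le C\delta/\nu^2=o(K_n),\qquad\mathrm{RSS}_m=s^2+O(\delta),\qquad\|\beta_{\hat J^c}\|^2\le C\delta ,
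$$

where the last bound uses (6.5) again.

Suppose $j\notin\hat J$, and let $k_1=\lceil D/\log p\rceil$. By (6.3), the $k_1$ largest off-diagonal entries in row $j$ of $\Gamma$ have Euclidean norm $O(\delta)$. Each other off-diagonal entry in that row is therefore $O(\delta/\sqrt{k_1})=O(\rho)$. Also $\Gamma_{jj}=1+O(\delta)$. Hence

$$
\Big|\sum_{l\notin\hat J}\Gamma_{jl}\beta_l-\beta_j\Big|\le C\delta\|\beta_{\hat J^c}\|+C\rho\sum_l|\beta_l|=O(\rho).
$$

By (6.4), $\tilde{\mathbf X}_j^T\mathbf U^{(m)}/n=T+O(\rho)$.

Because $m<K_n$, the criterion does not decrease at step $m+1$, and so $\mathrm{RSS}_m-\mathrm{RSS}_{m+1}\le\nu^2\,\mathrm{RSS}_m$. The greedy choice gives

$$
\mathrm{RSS}_m-\mathrm{RSS}_{m+1}\ge(\tilde{\mathbf X}_j^T\mathbf U^{(m)}/n)^2/\Gamma_{jj}.
$$

Together these give $|T|\le\nu s(1+o(1))$, which proves (i).

(ii) Use Lemma 3 with $x=\log p$. Then $T=\beta_j+O(\rho)$, so the hypothesis gives $\beta_j^2\le(1-\eta+o(1))\nu^2s^2$. Suppose that $j$ enters at step $k\le K_n$. By (6.4), every $i\notin\hat J_{k-1}$ has $|\beta_i|\le|\beta_j|+O(\rho)$. Since $\max_i|\beta_i|\ge2\bar\sigma\nu$, this forces $k\ge2$.

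By Lemma 3, step $k$ and each later step lower RSS by at most $(1-\eta+o(1))\nu^2s^2$, while RSS stays above $s^2-o(1)$. So each of these steps lowers $\log\mathrm{RSS}$ by less than $\nu^2$. The criterion is strictly increasing from step $k-1$ on, and $m\le k-1$. ∎

**Lemma 4.** *W.o.p., uniformly over $n_0<k\le n$ and $|\theta-\beta_j|\le\delta$:*

*(a) $G_k(\beta_j)=\sum_{t\le k}d_t+o(\sqrt n)$;*

*(b) $\sum_{n_0<t\le k}\hat e_{tj}^2=k+o(n)$ and $R_k(\theta)=\sum_{t\le k}\varepsilon_t^2+o(n)$;*

*(c) $\sum_{t>n_0}\{g_t(\theta)-d_t\}^2=o(n)$.*

*Proof.* Put $\mu=\gamma+\sum_i\beta_i\lambda_i$ and $\delta_0=\sqrt{D/n_0}\le n^{-5/16}$. Apply the proof of Lemma 3, with $k=1$, to the first $n_0$ observations. It shows that w.o.p.

$$
\max_i\|\hat\lambda_i-\lambda_i\|+\|\hat\mu-\mu\|+\max_i|\check b_i-\beta_i|\le C\delta_0 .
$$

Since $\delta_0=o(n^{-1/4})$, we get $|\hat b_i|\le2|\beta_i|$ and $|\hat b_i-\beta_i|\le2n^{-1/4}$. Hence $\|\hat b-\beta\|^2\le6Mn^{-1/4}$. Condition on an outcome of the first $n_0$ observations for which these bounds hold. For $t>n_0$,

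$$
\hat e_{tj}=e_{tj}+a_t,\qquad\hat y_t-\beta_j\hat e_{tj}=\varepsilon_t+\chi_t+a_t',\qquad\chi_t=\sum_{i\ne j}(\beta_i-\hat b_i)e_{ti}.
$$

Each of $a_t$ and $a_t'$ has the form $l^Tf_t+l'^T(f_t-\hat f_t)$, with fixed vectors $\|l\|\le C\delta_0$ and $\|l'\|\le C$. By Assumption B and (I1), w.o.p.

$$
\sum_t(a_t^2+a_t'^2)\le Cn^{3/8},\qquad\sum_t\chi_t^2\le Cn^{3/4},\qquad\sum_t(e_{tj}^2+\varepsilon_t^2)\le Cn .
$$

Together with (I1) for $e_{tj}^2-1$ and $\varepsilon_t^2-\sigma_t^2$, these give (b). Next,

$$
g_t(\beta_j)-d_t=e_{tj}\chi_t+\{a_t(\varepsilon_t+\chi_t)+e_{tj}a_t'\}+a_ta_t'.
$$

We bound the partial sums of the three terms, w.o.p. The first is at most $Cn^{-1/8}\sqrt{nD}$ by (I1). The second is at most $C\delta_0\sqrt{nD}+C\epsilon_n\sqrt n$, by (I2) for the part in $f_t$ and the Cauchy–Schwarz inequality for the part in $f_t-\hat f_t$. The third is at most $Cn^{3/8}$. Also $|\sum_{t\le n_0}d_t|\le C\sqrt{n_0D}$. All these bounds are $o(\sqrt n)$, which proves (a).

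Finally, w.o.p. $|e_{tj}|$, $|\varepsilon_t|$ and $|\chi_t|$ are at most $C\sqrt D$ for all $t$. So $\sum_t\{g_t(\beta_j)-d_t\}^2\le CDn^{3/4}$ and $\delta^2\sum_t\hat e_{tj}^4\le CD^3$. Both bounds are $o(n)$, which proves (c). ∎

**Proof of Theorem 3.** The bound on the length holds by construction. For coverage, take any sequence of laws $P\in\mathcal P_n$ and indices $j$. Evaluate everything at $\theta=\beta_j$, and let $\mathcal T=\{\tau<\infty\}$. Put $v_t=E(d_t^2\mid\mathcal F_{t-1})\in[\underline\sigma^2,\bar\sigma^2]$.

*Step 1: selection is never too rare.* By symmetry assume $\beta_j\ge0$. The $d_t$ are conditionally centered and sub-exponential, and $v_t\ge\underline\sigma^2$. So for small $a$,

$$
e^{ca^2}\le E(e^{ad_t}\mid\mathcal F_{t-1})\le e^{Ca^2}.
$$

The Paley–Zygmund inequality for $\exp(a\sum_td_t)$ gives

$$
P\Big(\sum_td_t\ge cna-\frac{\log2}a\Big)\ge\frac14e^{-4Cna^2}.
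$$

Take $a=3\bar\sigma\nu/c$. On this event $T\ge(3\bar\sigma-o(1))\nu$. Since $s^2\le2\bar\sigma^2$ w.o.p., Lemma 1(i) gives

$$
P(S)\ge e^{-C_0\kappa^2}, \tag{6.6}
$$

where $C_0$ depends only on $M$, $\underline\sigma$ and $\bar\sigma$. In particular, negligible events have probability $o(P(S))$.

*Step 2: the outer interval.* By Lemma 4, w.o.p. $|\hat\theta-\beta_j|\le2|\sum_td_t|/n+o(n^{-1/2})$. By (I1), $P(\beta_j\notin I_0)$ is at most $2e^{-cB_0^2\kappa^2}$ plus the probability of a negligible event. If $cB_0^2>C_0$, this is $o(P(S))$.

*Step 3: stopping implies selection.* By Lemma 4(b) and (I1), w.o.p. the fraction on the right of (3.1) is at least $s^2-o(1)$ for every $k$. By Lemma 4(a), outside a negligible event $\mathcal T$ therefore implies

$$
\Big|\beta_j+\frac1n\sum_{t\le\tau}d_t\Big|\ge(\sqrt{1+\eta}-o(1))\,\nu s .
$$

On $\mathcal T$, Chebyshev's inequality gives $P(|\sum_{t>\tau}d_t|>\sqrt{n\kappa}\mid\mathcal F_\tau)\le\bar\sigma^2/\kappa$, and $\sqrt{n\kappa}/n=o(\nu)$. Applying Lemma 1(i) with $\eta/2$, and then (6.6), we obtain

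$$
P(\mathcal T)\le(1+o(1))P(S). \tag{6.7}
$$

*Step 4: the level after stopping.* Along a subsequence with $P(\mathcal T)<e^{-2C_0\kappa^2}$, Step 2 and (6.6) already prove the theorem. So assume $P(\mathcal T)\ge e^{-2C_0\kappa^2}$, and work under $P(\cdot\mid\mathcal T)$. Negligible events still have probability tending to zero. Since $\mathcal T\in\mathcal F_\tau$, the martingale property after $\tau$ is preserved. By Lemma 4(b), we may restrict to the $\mathcal F_\tau$-measurable event $cn\le V\le Cn$.

Put $\Sigma=\sum_{\tau<t\le N}d_t$ and $V_N=\sum_{\tau<t\le N}v_t$. Lemma 4(c) and Doob's inequality for $d_t^2-v_t$ give

$$
\max_k\Big|\sum_{\tau<t\le k}(g_t^2-v_t)\Big|=o_P(n).
$$

As the $v_t$ are bounded, the overshoot at $N$ is $o_P(n)$, and so $V_N\le V+o_P(n)$. By Lemma 4(a),

$$
W-G_\tau=\Sigma+\zeta\sqrt{(V-V_N)_+}+o_P(\sqrt n).
$$

For fixed real $a$,

$$
\log E(e^{iad_t/\sqrt V}\mid\mathcal F_{t-1})=-\frac{a^2v_t}{2V}+O(n^{-3/2}),\qquad t>\tau .
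$$

Dividing $\exp(ia\sum_{\tau<t\le k}d_t/\sqrt V)$ by the product of these conditional expectations gives a bounded martingale. Stopping it at $N$ yields

$$
E\Big\{\exp\Big(\frac{ia\Sigma}{\sqrt V}+\frac{a^2V_N}{2V}\Big)\Bigm|\mathcal F_\tau\Big\}=1+O(n^{-1/2}).
$$

Integrating out $\zeta$, the conditional characteristic function of $\{\Sigma+\zeta\sqrt{(V-V_N)_+}\}/\sqrt V$ is

$$
e^{-a^2/2}\,E\Big\{\exp\Big(\frac{ia\Sigma}{\sqrt V}+\frac{a^2\min(V_N,V)}{2V}\Big)\Bigm|\mathcal F_\tau\Big\}.
$$

This converges in probability to $e^{-a^2/2}$, because $(V_N-V)_+/V$ is bounded and is $o_P(1)$. Thus the conditional distribution function of $(W-G_\tau)/\sqrt V$ given $\mathcal F_\tau$ converges uniformly, in probability, to the standard normal one.

Step 2.3 retains $\beta_j$ when this variable lies in an $\mathcal F_\tau$-measurable interval of standard normal probability $1-\alpha$. So the rejection probability given $\mathcal T$ tends to $\alpha$. By Step 2 and (6.7),

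$$
P(\beta_j\notin\mathcal C_j^\eta,\,S)\le P(\beta_j\notin I_0)+(\alpha+o(1))P(\mathcal T)\le(\alpha+o(1))P(S).\qquad∎
$$

**Proof of Theorem 4.** We have $s^2\to\sigma^2$ and $T^2/\nu^2\to r$ in probability, so $P(S)\to1$ by Lemma 1(i). Here $v_t=\sigma_t^2$. By the martingale functional central limit theorem (Hall and Heyde, 1980, Chapter 4), the process $\mathbb B_n(u)=(\sigma\sqrt n)^{-1}\sum_{t\le un}d_t$ converges to a Brownian motion $\mathbb B$.

Write $\theta=\beta_j+h\sigma/\sqrt n$. With probability tending to one, $I_0$ contains any given bounded range of $h$ and lies within $2B_0\nu$ of $\beta_j$. By Lemma 4, uniformly in $\theta\in I_0$ and in $u=k/n$,

$$
\frac{G_k(\theta)}{\sigma\sqrt n}=\mathbb B_n(u)-h\{u+o_P(1)\}+o_P(1), \tag{6.8}
$$

and both $R_k(\theta)$ and $\sum_{n_0<t\le k}g_t(\theta)^2$ equal $k\sigma^2+o_P(n)$. So (3.1) reads

$$
\{u\beta_j+(1-u)\theta+o_P(\nu)\}^2\ge(1+\eta)\nu^2\{u\sigma^2+(1-u)\bar\sigma^2+o_P(1)\}. \tag{6.9}
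$$

Take $\eta$ so small that $\sqrt r-2B_0\eta>\{(1+\eta)(\sigma^2+\eta\bar\sigma^2)\}^{1/2}$. With probability tending to one, (6.9) then holds at $k=\lfloor(1-\eta)n\rfloor$ for all $\theta\in I_0$, and so $\tau(\theta)\le(1-\eta)n$. Uniformly in $\theta\in I_0$, we get $V=(n-\tau)\sigma^2+o_P(n)$ and $N=n-o_P(n)$, and the term in $\zeta$ is $o_P(\sqrt n)$. By (6.8),

$$
|W|-|G_\tau(\theta)|\ge\sigma\sqrt n\,\{(\eta-o_P(1))|h|-O_P(1)\}.
$$

Since $c_\alpha(a,V)\le|a|+z_{1-\alpha/2}\sqrt V$, the largest retained value of $|h|$ is $O_P(1)$.

For bounded $h$, (6.9) gives $\tau(\theta)/n\to u_\eta$ uniformly in probability, because $u\sigma^2+(1-u)\bar\sigma^2$ is strictly decreasing in $u$. Put $w=\mathbb B_n(1)-h$ and $\Delta_n=\mathbb B_n(u_\eta)-u_\eta\mathbb B_n(1)$. By (6.8) and the asymptotic equicontinuity of $\mathbb B_n$, the retention rule becomes

$$
|w|\le c_\alpha(u_\eta w+\Delta_n,\,1-u_\eta)+o_P(1),
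$$

uniformly over bounded $h$. By the bound on the slope in Lemma 2, the error term moves the endpoints of the convex hull by $o_P(1)$. Since $\Delta_n\Rightarrow N(0,u_\eta(1-u_\eta))$, the theorem follows. ∎

**Proof of Theorem 5.** By Theorem 4, $Q_n(S)\to1$. Suppose $0<u<u^*$. Let $P_{n,h}$ follow $Q_{n,h}$ up to time $\lfloor un\rfloor$ and have $N(0,\bar\sigma^2)$ errors afterwards. It satisfies A4, because $M\ge3\bar\sigma^2$. Under this law, in probability,

$$
T^2/\nu^2\to r,\qquad s^2\to u\sigma^2+(1-u)\bar\sigma^2>r .
$$

Lemma 1(ii) gives $P_{n,h}(S)\to0$, so selection is reversible at $u$. Theorem 2(i) and the continuity of $\ell_\alpha$ now give $\mathcal R(\mathcal C)\ge\ell_\alpha(u^*)$ for every $\mathcal C$ that satisfies (2.3). If $u^*=0$, use Theorem 2(i) with $u=0$. If $r<\bar\sigma^2$, then $u^*>0$ and Theorem 2(ii) applies.

By Theorem 3, $\mathcal C_j^\eta$ satisfies (1.2) uniformly, and hence satisfies (2.3). Theorem 4 applies to $Q_{n,h_n}$ for every bounded sequence $h_n$, so $\mathcal R(\mathcal C_j^\eta)=\ell_\alpha(u_\eta)$ for small $\eta$. Finally, $u_\eta\to u^*$ as $\eta\downarrow0$. ∎
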